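# The Optimal Sample Complexity of Learning Halfspaces from Private and Public Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed to learn a linear classifier when only one of the two classes requires privacy. This is the label-determined case of the Private-Public Mixture model of Bassily, Moran and Nandi, who gave a learner for halfspaces in $\mathbb R^d$ with sample complexity quadratic in $d$. We show that for error $\alpha$, confidence $1-\beta$, privacy parameter $\epsilon$ and every $d\ge2$, the realizable sample complexity is
$$\Theta\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\epsilon\alpha}\right).$$
The agnostic sample complexity is this quantity plus the non-private one, $\Theta((d+\log(1/\beta))/\alpha^2)$. Our learner satisfies pure differential privacy, and the lower bounds also hold under approximate differential privacy.

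We also settle their question about proper learning. It is impossible for every $d\geq 2$, and for small error an intersection of $d$ halfspaces cannot be replaced by an intersection of fewer.

## 1 Introduction

Differential privacy (DP) [DMNS06] can make easy learning problems impossible. If every example must be protected, no finite sample suffices to learn a threshold on the real line [BNSV15, ALMM19]. Often, however, the need for protection depends on the record. In a screening program, people who test negative may be willing to publish their measurements, while those who test positive are not. The public data then contain no example of the class that we want to detect.

Bassily, Moran and Nandi [BMN20] formalized such situations as *Private-Public Mixture (PPM)* learning. When the $1$-labeled examples are private and the $0$-labeled examples are public, they showed that halfspaces in $\mathbb R^d$ are learnable from
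$$O\left(\frac{d^2\log\frac d{\epsilon\alpha}+\log\frac1\beta}{\epsilon\alpha}\right)\qquad\text{and}\qquad O\left(\Big(d^2\log\frac d{\epsilon\alpha}+\log\frac1\beta\Big)\max\Big(\frac1{\alpha^2},\frac1{\epsilon\alpha}\Big)\right)$$
examples in the realizable and agnostic settings, respectively. Their learner outputs an intersection of up to $d$ halfspaces, and they asked whether a proper learner exists.

### Contributions

- **Optimal learning of halfspaces:** We give a pure-DP learner whose sample complexities in the two settings are
$$O\left(\frac{d\log\frac1\alpha+\log\frac1\beta}{\epsilon\alpha}\right)\qquad\text{and}\qquad O\left(\frac{d\log\frac1\alpha+\log\frac1\beta}{\epsilon\alpha}+\frac{d+\log\frac1\beta}{\alpha^2}\right)$$
(Theorems 4.9 and 4.10).

- **Matching lower bounds:** For $d\ge2$ and $\alpha,\beta\le1/100$, both bounds are optimal up to absolute constants in all four parameters. This remains true under $(\epsilon,\delta)$-DP with $\delta\le\epsilon\min(\alpha,\beta)$ (Theorem 5.1).

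- **No proper learner:** Intersections of $d$ halfspaces suffice, at the price of replacing $\log(1/\alpha)$ by $\log(d/\alpha)$ (Theorem 6.1). For small error, intersections of $d-1$ halfspaces do not suffice at any sample size (Theorem 6.2).

Like the results of [BMN20], ours concern sample complexity. The learners are not computationally efficient.

**Techniques:** We use the public examples to build a random class of $(1/\alpha)^{O(d)}$ hypotheses that is likely to contain a good one, whatever the private distribution is. The main step is to describe a halfspace, up to constant error, with only $O(d)$ public points and $O(d)$ bits. Even an ordering of $d$ points is too expensive for this budget.

We halve the dimension repeatedly. In each round we express a test point as a well-conditioned combination of public points. We then certify the relative sizes of the terms in this combination, which makes it safe to estimate their sum from a few random terms and one reference term. Finally, we eliminate the reference term. Each step uses a constant number of bits per public point.

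**Related work:** Learning with public data drawn from the same distribution as the private data was studied in [BNS13b, ABM19]. Recent fully private learners [KT26, MY26] need a finite grid or a finite Littlestone dimension, so they do not apply to halfspaces over the reals. We know of no earlier improvement to the bounds of [BMN20].

The closest geometric result is the container lemma of Braverman, Kol, Moran and Saxena [BKMS19]. Using bottom-vertex triangulation and about $d^2/\alpha$ sample points, it produces $(d/\alpha)^{O(d)}$ sets that approximate all halfspaces from outside. An unproved comment in the arXiv source of [BMN20] suggests that this triangulation could reduce their $d^2$ to $d$. Ezra, Har-Peled, Kaplan and Sharir [EHKS17] show that its cells depend on $\Theta(d^2)$ sample points, whereas cells of the vertical decomposition depend on $2d$. Theorem 6.1 combines these two known decompositions. That route leaves a factor of $\log d$, which the construction of Section 4 avoids.

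The link between pure-DP learning, random hypothesis classes and one-way communication is due to [BNS13a, FX14]. We also use Chow's uniqueness argument [Cho61], a sampling argument in the style of [KKT95], Clarkson–Shor sampling [CS89], and smooth boosting [Ser03, BHK09].

## 2 Preliminaries

**Notation:** All implicit constants are absolute, and all sets and algorithms are assumed measurable. We identify a set with its indicator. The class of closed affine halfspaces in $\mathbb R^d$ is $\mathcal C$; its VC dimension is $d+1$.

**Errors:** For a distribution $\mathcal D$ on $\mathbb R^d\times\{0,1\}$, let $\mathsf{err}(g)=\mathcal D(g(x)\ne y)$. Hats denote empirical quantities. Define
$$\mathsf{gap}(g,h)=\{(x,y):\ g(x)\ne y,\ h(x)=y\},$$
so that $\mathsf{err}(g)\le\mathsf{err}(h)+\mathcal D(\mathsf{gap}(g,h))$.

**Lemma 2.1 (Uniform convergence [LLS01]).** Let $\mathcal F$ have VC dimension at most $k\geq1$, let $\gamma,\beta\in(0,1/2]$, and let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. For an absolute constant $C$, each of the following holds with probability at least $1-\beta$, simultaneously for all $F\in\mathcal F$:

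- (a) $|\mu(F)-\hat\mu(F)|\le\gamma$, if $n\ge C(k+\log(1/\beta))/\gamma^2$.
- (b) $\mu(F)\le2\hat\mu(F)+\gamma$ and $\hat\mu(F)\le2\mu(F)+\gamma$, if $n\ge C(k\log(1/\gamma)+\log(1/\beta))/\gamma$.

**Matrices:** A *projection onto* $L$ is an idempotent matrix with range $L$. It need not be orthogonal. The Schatten norm $\|M\|_r$ is the $\ell_r$ norm of the singular values of $M$, and $\|M\|_F$ is the case $r=2$. For $z\in\mathbb R^m_{>0}$, put $Z=\operatorname{diag}(z)$ and $M^z=ZMZ^{-1}$. We call $z$ *dyadic* if its entries are integer powers of two.

**Lemma 2.2 (Restricted invertibility [SS12]).** If $Q$ is an orthogonal projection on $\mathbb R^m$ of rank at least $m/2$, there is $J\subseteq[m]$ with $|J|\ge m/16$ whose principal submatrix satisfies $Q_{JJ}\succeq I/8$.

For $m\ge8$, Theorem 2 of [SS12] with parameter $1/2$ gives such a set of size at least $\lfloor m/8\rfloor$. For $m<8$, take the largest diagonal entry.

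**Differential privacy:** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ and all $S,S'$ differing in one entry. If $S,S'$ differ in at most $t$ entries, iterating gives
$$\Pr[\mathcal A(S)\in O]\le e^{t\epsilon}\big(\Pr[\mathcal A(S')\in O]+\delta/\epsilon\big).\tag{1}$$

**Lemma 2.3 (Exponential mechanism [MT07]).** Let $q$ be a score on a finite set $\mathcal G$ that changes by at most $\Delta$ when one entry of the dataset changes. Selecting $g$ with probability proportional to $e^{-\epsilon q(g)/(2\Delta)}$ is $(\epsilon,0)$-DP. With probability at least $1-\beta$, the selected score is within $(2\Delta/\epsilon)\ln(|\mathcal G|/\beta)$ of the minimum.

## 3 Model and Definitions

We work in the *label-determined* privacy model of [BMN20]. Examples are drawn independently from an arbitrary $\mathcal D$. Each carries a status bit, which is private if $y=1$ and public if $y=0$.

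**Definition 3.1 (PPM learner [BMN20]).** An algorithm is an $(\alpha,\beta,\epsilon,\delta)$-PPM learner for halfspaces with sample size $n$ if:

1. For every fixing of the status bits and the public examples, it is $(\epsilon,\delta)$-DP in the private examples.
2. For every $\mathcal D$, its output on $n$ examples has error at most $\inf_{h\in\mathcal C}\mathsf{err}(h)+\alpha$ with probability at least $1-\beta$.

In the *realizable* setting, the second condition is required only when some halfspace has error zero. We omit $\delta$ when it is zero.

**Describing a halfspace:** We count hypotheses by means of one-way protocols. Alice and Bob share random coins and see the same sample. Alice knows the target and sends one self-delimiting message. Bob's output depends only on the coins, the sample and the message. The *cost* is the expected length of the message. Both players are computationally unbounded, and arbitrary choices follow fixed rules.

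Alice appears only in the analysis. The learner runs Bob on every short message.

**Definition 3.2 (Container protocol).** Alice holds $w\in\mathbb R^d$, the sample consists of independent draws from a distribution $\mu$ on $\mathbb R^d$, and Bob outputs a set $G\subseteq\mathbb R^d$. The protocol has error $\theta$ if the following hold for all $w$ and $\mu$:

- *Soundness:* $\Pr[x\in G]\le\theta$ for every fixed $x$ with $\langle w,x\rangle<0$.
- *Completeness:* $\Pr[\langle w,x\rangle\ge0\text{ and }x\notin G]\le\theta$ for a fresh $x\sim\mu$.

Soundness is required at every point because Bob knows nothing about the private distribution.

## 4 Learning Halfspaces

### Overview

Most of this section is devoted to the following lemma.

**Lemma 4.1 (Effective hypothesis class).** Let $\gamma\le1/2$ be a power of two, let $\beta\in(0,1/2]$, and put $\Lambda=d\log(1/\gamma)+\log(1/\beta)$. There is a randomized procedure that takes $n_0=O(\Lambda/\gamma)$ examples, reads only the public ones, and outputs a class $\mathcal G$ with $\log|\mathcal G|=O(\Lambda)$. For every $\mathcal D$ and $h^*\in\mathcal C$, with probability at least $1-\beta$, some $g^*\in\mathcal G$ satisfies $\mathcal D(\mathsf{gap}(g^*,h^*))\le14\gamma$.

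> **Algorithm 1: PPM learning of halfspaces**
>
> **Input:** $n_0+n_1$ examples, and parameters $\alpha,\beta,\epsilon$.
>
> 1. Let $\gamma$ be the power of two in $(\alpha/256,\alpha/128]$.
> 2. Build $\mathcal G$ from the first $n_0$ examples by Lemma 4.1, with parameters $\gamma$ and $\beta/4$.
> 3. On the other $n_1$ examples, define $q(g)=\min_{h\in\mathcal C}\big[\widehat{\mathsf{err}}(h)+2\widehat{\mathcal D}(\mathsf{gap}(g,h))\big]$.
> 4. Output $\hat g\in\mathcal G$ chosen by the exponential mechanism with score $q$ and $\Delta=2/n_1$.

The score compares $g$ with a halfspace. This keeps $\log|\mathcal G|$ out of the $1/\alpha^2$ term of the agnostic bound.

**Lemma 4.2 (Privacy guarantee).** Algorithm 1 is $(\epsilon,0)$-DP in the private examples.

*Proof.* The class $\mathcal G$ does not depend on the private examples. For fixed $g$ and $h$, each example contributes $0$, $1/n_1$ or $2/n_1$ to the bracket in Step 3. Hence $q$ has sensitivity at most $2/n_1$, and Lemma 2.3 applies. ∎

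To prove Lemma 4.1, we construct a container protocol of cost $O(d)$ and then boost it. In the next two subsections Alice holds a positive vector $z$, whose entries may differ by arbitrarily large factors. Later, $z$ will list the values of $\langle w,\cdot\rangle$ on sample points.

### Well-conditioned projections

We first show that Bob can cheaply learn the ratios $z_i/z_j$ that matter for a given matrix.

**Lemma 4.3.** Let $\eta\in(0,1/2]$. Suppose both players know an $m\times m$ matrix $M$, and Alice holds a dyadic $z$ with $\|M^z\|_F^2\le m/\eta$. At cost $O(m\log(1/\eta))$, she can specify a partition of $[m]$ into blocks, together with all ratios $z_i/z_j$ within blocks, such that the entries of $M^z$ between different blocks have sum of squares at most $\eta m$.

*Proof.* Write $z_i=2^{u_i}$ and $g_{ij}=(M^z_{ij})^2=M_{ij}^24^{u_i-u_j}$. Let $E_{ij}$ be shared independent exponential variables of mean one, and define
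$$n_{ij}=\#\{s\in\mathbb Z_{\ge0}:\ E_{ij}\le(4/\eta)\,4^{-s}g_{ij}\}.$$
If $M_{ij}=0$, then $n_{ij}=0$. Otherwise $n_{ij}=\max(0,u_i-u_j-t_{ij})$ for an integer $t_{ij}$ known to Bob.

The row and column sums of $(n_{ij})$ determine the whole matrix. Indeed, if $u$ and $u'$ give the same sums, then
$$\sum_{i,j}(n_{ij}-n'_{ij})\big((u_i-u_j)-(u'_i-u'_j)\big)=0.$$
Every term is nonnegative, and a term is positive whenever $n_{ij}\ne n'_{ij}$.

Given these sums, Bob therefore learns $z_i/z_j$ along every edge of the graph $\{(i,j):n_{ij}>0\}$. Take the connected components of this graph, ignoring directions, as the blocks.

Let the edge $(i,j)$ arrive at time $E_{ij}/g_{ij}$, so that our graph is the one present at time $4/\eta$. Let $\varphi(t)$ be the sum of $g_{ij}$ over pairs in different components at time $t$. This is nonincreasing, and it equals the rate at which components merge. There are fewer than $m$ merges, so
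$$(4/\eta)\,\mathbb E\varphi(4/\eta)\le\mathbb E\int_0^{4/\eta}\varphi(t)\,dt\le m.$$
Also $\mathbb E\sum n_{ij}\le\frac43\cdot\frac4\eta\sum g_{ij}\le6m/\eta^2$.

By Markov's inequality, with probability at least $1/2$ we have both $\varphi(4/\eta)\le\eta m$ and $\sum n_{ij}\le24m/\eta^2$. Alice names the first independent trial in which this happens, at cost $O(1)$. She then sends its row and column sums in $O(m\log(1/\eta))$ bits. ∎

**Lemma 4.4.** Suppose both players know a subspace $L\subseteq\mathbb R^m$, and Alice holds $z\in\mathbb R^m_{>0}$. At cost $O(m)$, she can specify a projection $\Pi$ onto $L$ with $\|\Pi^z\|_F\le4\sqrt m$.

*Proof.* Rounding $z$ down to a dyadic vector changes the norm by a factor of at most two. It therefore suffices to prove the following by induction on $m$, for an absolute constant $C$:

> For dyadic $z$ and every $r\ge2$, Alice can achieve $\|\Pi^z\|_r\le2m^{1/r}$ at cost at most $Crm$.

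The case $m=0$ is trivial. We first obtain the bound with a larger constant, and then reduce the constant to $2$.

*Step 1: a coarse projection.* If $\dim L>m/2$, pass from $(L,z)$ to $(L^\perp,1/z)$. A projection $\Pi'$ onto $L^\perp$ gives the projection $\Pi=I-\Pi'^{\top}$ onto $L$, and $\Pi^z=I-(\Pi'^{\,1/z})^\top$. This increases the Schatten $3r$-norm by at most $m^{1/(3r)}$.

Now suppose $\dim L\le m/2$. Apply Lemma 2.2 to the orthogonal projection onto $(ZL)^\perp$, and let Alice send $J$ in $m$ bits. Every $v\in ZL$ satisfies $\|v_J\|^2\le\frac78\|v\|^2$, and hence $\|v\|\le\sqrt8\,\|v_{J^c}\|$.

Thus the restriction $R$ to the coordinates in $J^c$ is injective on $L$. A projection $\Pi'$ onto $RL$ gives the projection $\Pi=(R|_L)^{-1}\Pi'R$ onto $L$, with
$$\|\Pi^z\|_{3r}\le\sqrt8\,\|\Pi'^{\,Rz}\|_{3r}.$$

After at most $22$ such reductions, at most $(15/16)^{22}m\le m/4$ coordinates remain. Apply the induction hypothesis there with exponent $3r$, and undo the reductions. At cost at most $22m+\frac34Crm$, this gives a projection $\Pi_0$ onto the original $L$ with
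$$\|\Pi_0^z\|_{3r}\le Km^{1/(3r)},$$
where $K\ge1$ is an absolute constant independent of $C$.

*Step 2: correction.* Put $N=\Pi_0^z$, and let $P$ be the orthogonal projection onto $ZL$. Since $\|N\|_F^2\le K^2m$, we may apply Lemma 4.3 to $\Pi_0$ with $\eta=\frac12(K(K+1))^{-3r}$. This costs $O(rm)$. Bob now knows the block-diagonal part $N'$ of $N$, and $\|N-N'\|_F^2\le\eta m$.

Let $f(t)=\min(|t|,1)$ and $\Phi(A)=f((AA^\top)^{1/2})$. The nonzero singular values of a projection are at least one, so $\Phi(N)=P$.

For symmetric $A,B$ we have $\|f(A)-f(B)\|_F\le\|A-B\|_F$, as one sees by expanding in their two eigenbases. The matrix $\Phi(A)$ is the upper left block of $f$ applied to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Hence $\|\Phi(N')-P\|_F^2\le2\eta m$. Both $\Phi(N')$ and $P$ lie between $0$ and $I$, so their difference has operator norm at most one. Therefore
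$$\|\Phi(N')-P\|_{3r}\le(2\eta m)^{1/(3r)}=\frac{m^{1/(3r)}}{K(K+1)}.$$

Since $\Phi(N')$ is block diagonal, Bob can compute the matrix $X$ with $X^z=\Phi(N')$. He outputs
$$\Pi=\Pi_0+\Pi_0X(I-\Pi_0).$$
This matrix fixes $L$ and has range in $L$, so it is a projection onto $L$. From $NP=P$ and $PN=N$ we get
$$\Pi^z-P=N\,(\Phi(N')-P)\,(I-N).$$
Hölder's inequality for Schatten norms gives $\|\Pi^z-P\|_r\le m^{1/r}$, and so $\|\Pi^z\|_r\le2m^{1/r}$. The total cost is $\frac34Crm+O(rm)$, which is at most $Crm$ for large $C$. ∎

### Certifying relative sizes

For $c\in\mathbb R^m\setminus\{0\}$, let $v(c,z)=Zc/\|Zc\|$. For $W\subseteq\mathbb R^m_{>0}$, let $\operatorname{diam}_W(c)$ be the Euclidean diameter of $\{v(c,z'):z'\in W\}$, and put $\operatorname{diam}_W(0)=0$. If Bob knows that $z\in W$, he knows $v(c,z)$ up to an error that he can bound for every $c$.

**Observation 4.5.** Suppose each of $N$ items has offsets $b\in[-\infty,\infty)^m$, not all $-\infty$, known to Bob. Each item selects the smallest index maximizing $u_j+b_j$, where Alice holds $u\in\mathbb R^m$. Then Alice can communicate all the selections in $N+m$ bits.

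*Proof.* She sends, in unary, how often each index is selected. Suppose an item selects $i$ under $u$ and $i'$ under $u'$. Adding the two optimality inequalities gives $(u-u')_i\ge(u-u')_{i'}$. Equality makes both indices maximizers under both vectors, which forces $i=i'$. If $u$ and $u'$ give the same counts, summing over the items shows that equality always holds. ∎

**Lemma 4.6.** Suppose Alice holds $z\in\mathbb R^m_{>0}$, and the players see $N\ge m$ independent draws from a distribution $\nu$ on $\mathbb R^m$. At cost $O(N)$, she can specify a set $W$ that always contains $z$, such that $\mathbb E[\operatorname{diam}_W(c)^2]\le8m/N$. The expectation is over the protocol and a fresh $c\sim\nu$.

*Proof.* Put $u=\log z$. Attach to each nonzero draw $c$ its own shared independent exponential variables $E_1,\dots,E_m$ of mean one. Its *winner* is the index maximizing $c_j^2z_j^2/E_j$. Given $c$, the winner is $j$ with probability $v(c,z)_j^2$.

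Alice sends all the winners using Observation 4.5. Each draw then gives Bob constraints of the form $u_j-u_k\le b$, which say that its winner is a maximizer. Call a constraint *tighter* than another if it has less slack at the true $u$.

The players now eliminate variables in rounds. Let $V$ be the set of remaining variables. Constraints with $j=k$ are true identically and are discarded whenever they arise.

1. For each $j\in V$ that occurs with a plus sign, Alice identifies the tightest such constraint, $u_j-u_{\pi(j)}\le b_j$. Ties go to the smallest $\pi(j)$.
2. The graph with edges $\{j,\pi(j)\}$ has at most one cycle per component, so it is 3-colorable. The players choose an independent set $J\subseteq V$ with $|J|\ge|V|/3$, by a rule depending only on this graph.
3. For each $j\in J$, Bob records the identified constraint and subtracts it from every constraint in which $j$ has a plus sign. Thus $u_j-u_k\le b$ becomes $u_{\pi(j)}-u_k\le b-b_j$. Now no variable of $J$ has a plus sign.
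4. For each $j\in J$ that occurs with a minus sign, Alice identifies the tightest such constraint, breaking ties in the same way. Bob records it and subtracts it from every constraint containing $j$. Then $J$ is removed from $V$.

Each subtraction leaves nonnegative slack at $u$. Moreover, the new constraint and the recorded one together imply the old constraint.

Let $W$ consist of the vectors whose logarithms satisfy all recorded constraints. Then $z\in W$, and every member of $W$ satisfies the constraints of every draw. By Observation 4.5, applied to $-u$ and to $u$, a round costs $O(|V|)$ bits. The sizes $|V|$ sum to at most $3m$, so the total cost is $O(N)$.

At most $4m$ constraints are identified in Steps 1 and 4 altogether. Mark one draw from which each of them descends. Deleting an unmarked draw changes none of the choices, by induction over the steps, and so leaves $W$ unchanged. The set $W$ also does not depend on the order of the draws. Applying this to $N+1$ exchangeable draws shows that some member of $W$ violates a constraint of a fresh draw with probability at most $4m/(N+1)$.

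Let $\kappa$ be the conditional probability of this event given $W$ and $c$. Outside this event, any fixed $z',z''\in W$ almost surely have the same winner. The vectors $v'=v(c,z')$ and $v''=v(c,z'')$ have the same signs, so
$$\|v'-v''\|^2\le\sum_j|(v'_j)^2-(v''_j)^2|\le2\kappa.$$
Take the supremum over $z',z''$ and then the expectation. ∎

### Halving the dimension

**Lemma 4.7.** In the setting of Definition 3.2, let $d\ge2$, $k=\lfloor d/2\rfloor$ and $\theta\in(0,1/2]$. With sample size and cost $d\,\theta^{-O(1)}$, Alice can obtain $w'\in\mathbb R^k$, and Bob a randomized map $\psi:\mathbb R^d\to\mathbb R^k\cup\{\bot\}$, such that the set
$$\{x:\ \psi(x)\ne\bot,\ \langle w',\psi(x)\rangle\ge0\}$$
is sound and complete with error $\theta$.

*Proof.* Say that $x$ *passes* if it lies in this set. We prove error $O(\theta)$, which suffices after rescaling $\theta$.

*Step 1: choosing coordinates.* Take $m_0=\Theta(d\theta^{-3})$ draws. Alice sends the sign of $\langle w,\cdot\rangle$ on each. Let $V_0$ be the span of the draws with sign zero, and let $a_1,\dots,a_m$ be the draws with positive sign. Put
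$$z_j=\langle w,a_j\rangle,\qquad V=V_0+\operatorname{span}(a_1,\dots,a_m),\qquad L=\Big\{c\in\mathbb R^m:\sum_jc_ja_j\in V_0\Big\}.$$
Alice specifies a projection $\Pi$ onto $L$ by Lemma 4.4.

For $x\in V$, choose $c^0$ with $x-\sum_jc^0_ja_j\in V_0$, and let $c(x)=(I-\Pi)c^0$. This does not depend on the choice of $c^0$. The map $c$ is linear, vanishes on $V_0$, and satisfies $\langle w,x\rangle=\sum_jc_j(x)z_j$. With $s(x)=\|Zc(x)\|$, we have
$$\sum_j\frac{s(a_j)^2}{z_j^2}=\|I-\Pi^z\|_F^2\le25m.\tag{2}$$

Call $x$ *regular* if $x\in V$ and $\langle w,x\rangle\ge\theta s(x)$. We claim that, for a fresh $x\sim\mu$,
$$\Pr[\langle w,x\rangle\ge0\text{ and }x\text{ is not regular}]=O(\theta).\tag{3}$$
The sets $B_g=\{x:0\le\langle w,x\rangle<|\langle g,x\rangle|\}$, for $g\in\mathbb R^d$, are Boolean combinations of three halfspaces and have VC dimension $O(d)$. By Lemma 2.1(a), with probability at least $1-\theta$ we have $\mu(B_g)\le\hat\mu(B_g)+\theta$ for all $g$. Assume this event.

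First take $g$ to be a standard Gaussian vector in $V^\perp$, multiplied by a factor tending to infinity. Then $\hat\mu(B_g)=0$, while every $x\notin V$ with $\langle w,x\rangle\ge0$ lies in $B_g$ with probability tending to one. These points therefore have measure at most $\theta$.

Next let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and take $g\in V$ with $\langle g,x\rangle=\theta\langle\xi,Zc(x)\rangle$ on $V$. By (2) and Chebyshev's inequality, $\mathbb E_\xi\hat\mu(B_g)\le25\theta^2$. Every $x\in V$ with $0\le\langle w,x\rangle<\theta s(x)$ lies in $B_g$ with probability at least $0.3$. These points have measure at most $(\theta+25\theta^2)/0.3$, which proves (3).

Bob sets $\psi(x)=\bot$ if $x\notin V$. If $c(x)=0$, then $\langle w,x\rangle=0$, and he sets $\psi(x)=0$. When $m=0$ this defines $\psi$ completely, and we take $w'=0$.

*Step 2: certification.* Put $\eta^2=\theta^3/(1+4m_0/k)$. Apply Lemma 4.6 to the law of $c(x)$, taking $c=0$ outside $V$, with $N=\lceil m_0/(\theta\eta^2)\rceil$ new draws. Bob sets $\psi(x)=\bot$ if $\operatorname{diam}_W(c(x))>\eta$. For a fresh $x\sim\mu$, this has probability at most $8\theta$.

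Bob fixes some $z'\in W$. Consider any $x$ for which $\psi(x)$ is still undefined, and abbreviate $c=c(x)$, $s=s(x)$, $v=v(c,z)$ and $v'=v(c,z')$. Then $\|v-v'\|\le\eta$, whether or not $x$ was drawn from $\mu$.

*Step 3: subsampling.* The shared coins choose independent uniform indices $j_1,\dots,j_k\in[m]$, the same for all $x$. Alice sets $w'=(z_{j_1},\dots,z_{j_k})$.

Using the internal randomness of $\psi$, Bob picks a reference index $i$ with probability $(v'_i)^2$. Define
$$\tilde s=\|Z'c\|\,\frac{z_i}{z'_i},\qquad F=\tilde s\sum_{j=1}^mv'_j+\frac mk\sum_{l=1}^k\big(c_{j_l}z_{j_l}-\tilde s\,v'_{j_l}\big)-\frac\theta2\,\tilde s.$$
We have $\tilde s=\rho s$, where $\rho=v_i/v'_i$. Moreover $\mathbb E(\rho-1)^2=\|v-v'\|^2\le\eta^2$, and so $\mathbb E\|v-\rho v'\|^2\le4\eta^2$.

Given $i$, the sum of the first two terms of $F$ has mean $\langle w,x\rangle$ and variance at most $(m/k)s^2\|v-\rho v'\|^2$. Consequently
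$$\mathbb E\Big(F-\langle w,x\rangle+\frac\theta2s\Big)^2\le\Big(\frac{4m}k+1\Big)\eta^2s^2\le\theta^3s^2.$$
With probability at least $1-4\theta$, it follows that
$$\langle w,x\rangle-\theta s\le F\le\langle w,x\rangle.\tag{4}$$

*Step 4: eliminating the reference.* Bob knows $i$, a scalar $\lambda$ and a vector $b\in\mathbb R^k$ such that $F=\lambda z_i+\langle w',b\rangle$. If $\lambda=0$, he sets $\psi(x)=b$. Otherwise he divides this expression by $|\lambda|$, so that $\lambda=\pm1$, and calls $(i,\lambda)$ its *type*.

The players process $\lceil m_0/\theta\rceil$ new draws in the same way, with independent reference indices. In each of the at most $2m$ types, Alice marks one expression of least nonnegative value, if there is one. This costs one bit per draw.

If the type of $x$ has no marked expression, Bob sets $\psi(x)=\bot$. Otherwise let $F^*=\lambda z_i+\langle w',b^*\rangle$ be the marked expression, and set $\psi(x)=b-b^*$. Then $\langle w',\psi(x)\rangle=F-F^*$.

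*Soundness.* A point with $\langle w,x\rangle<0$ can pass only if it reaches Step 3 and has $F\ge0$. By (4), this has probability at most $4\theta$.

*Completeness.* A regular point satisfying (4) has $F\ge0$. It can then fail only if its value is the unique least nonnegative value of its type, among itself and the draws of Step 4. By exchangeability, this has probability at most $2m/(m_0/\theta)\le2\theta$. Adding the failure probabilities from (3), Step 2 and (4) gives $O(\theta)$.

Since $m_0/k=O(\theta^{-3})$, the sample size and the cost are $d\,\theta^{-O(1)}$. ∎

**Corollary 4.8.** There is a container protocol in $\mathbb R^d$ with error $1/1000$, sample size $O(d)$ and cost $O(d)$.

*Proof.* Apply Lemma 4.7 repeatedly, with error $\theta_t=1/(2000t^2)$ in round $t$. The next round uses $w'$ and the law of $\psi(x)$, with $\bot$ replaced by $0$. A draw from this law is obtained by applying $\psi$, with fresh coins, to a fresh draw from the previous law. In dimension one, Alice sends the sign of her number.

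Bob fixes one further independent choice of the internal coins of each map. He puts $x$ in $G$ if the successive maps never return $\bot$ and the final inner product is nonnegative.

Both errors are at most $\sum_t\theta_t<1/1000$. The sample size and the cost are $\sum_td\,2^{1-t}\theta_t^{-O(1)}=O(d)$. ∎

### Constructing the effective hypothesis class

*Proof of Lemma 4.1.* We give a protocol in which Alice knows $\mathcal D$ and $h^*$, Bob sees only the public examples, and the message always has $O(\Lambda)$ bits. With probability at least $1-\beta$, Bob outputs a suitable $g^*$. The class $\mathcal G$ consists of his outputs on all strings of that length, with the constant $1$ as the output on invalid strings.

*Removing noise.* Choose $w\in\mathbb R^{d+1}$ such that the open halfspace $h_1=\{x:\langle w,(x,1)\rangle<0\}$ differs from $h^*$ on mass at most $\gamma$. In a first batch of $O(\Lambda/\gamma)$ examples, Alice names the labeling that $h_1$ induces on the public ones. By Sauer's lemma this takes $O(\Lambda)$ bits. Bob picks an open halfspace $h_0$ that induces the same labeling.

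By Lemma 2.1(b), with probability at least $1-\beta/2$,
$$\mathcal D\big(y=0,\ h_0(x)\ne h_1(x)\big)\le\gamma/100.\tag{5}$$
Assume (5), and let
$$\Omega=\{(x,1):x\in h_1\}\cup\{(x,0):x\notin h_0\}.$$
The examples outside $\Omega$ that $h^*$ labels correctly have mass at most $2\gamma$. It remains to misclassify mass at most $12\gamma$ within $\Omega$.

*Boosting.* Maintain a weight function $\omega$ on $\Omega$, initially equal to $\gamma$, and write $|\omega|=\int_\Omega\omega\,d\mathcal D$. Perform $T=6\log_2(1/\gamma)$ steps. Alice announces which of two kinds each step is.

- If $|\omega|<\gamma$, double all weights.
- Otherwise, obtain a *vote*: a hypothesis whose mistakes have weight at most $|\omega|/8$. Double the weights where it is wrong, and halve them where it is right.

After each step, truncate the weights at $1$. Bob outputs the majority of the votes, breaking ties arbitrarily.

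A vote multiplies $|\omega|$ by at most $11/16$, so $|\omega|\le2\gamma$ throughout. Since $2(11/16)^2<1$, there are never three consecutive votes. Hence at least $T/3$ steps double all weights.

Consider an example on which at least half of the votes are wrong. Without truncation, $\log_2\omega$ would increase there by at least $T/3$. In fact it increases by at most $T/6$. Weights are powers of two, so a truncation cancels exactly one doubling and occurs only when the weight was already $1$. The example thus has weight $1$ before at least $T/6$ steps.

Before each step, the examples of weight $1$ have mass at most $2\gamma$. Therefore the majority errs on mass at most $2\gamma T/(T/6)=12\gamma$ within $\Omega$.

*Obtaining a vote.* Put $b=\lceil2+\ln(2/\beta)/T\rceil$. We describe an attempt that uses $O((d+b)/\gamma)$ fresh examples and $O(d+b)$ bits. Conditionally on the past, it fails with probability at most $e^{-b}$.

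If the $0$-labeled examples have weight at most $|\omega|/8$, Alice asks for the constant $1$. Otherwise let $\mu_0$ and $\mu_1$ be the normalized restrictions of $\omega\,d\mathcal D$ to the two labels, ignoring $\mu_1$ if label $1$ has no weight. We identify $x$ with $(x,1)\in\mathbb R^{d+1}$ when applying the container protocol.

Bob can test membership in $\Omega$ and evaluate $\omega$ on public examples. He keeps each fresh public example in $\Omega$ with probability equal to its weight. A fresh example is thus kept with probability at least $\gamma/8$. Except with probability $e^{-M/4}$, a batch of $16M/\gamma$ examples yields a pool of $M$ independent draws from $\mu_0$. Here $M=O(d+b)$ is sufficiently large.

The players make $2(b+1)$ independent runs of Corollary 4.8 for $w$ and the uniform distribution $\hat\mu_0$ on the pool. For an output $G$, let $F_G$ be the set of points outside both $G$ and $h_1$. By Markov's inequality, for an absolute constant $C$, each run satisfies the following with probability at least $1/2$:
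$$\text{its message has at most }Cd\text{ bits},\qquad\mu_1(G)\le\tfrac1{100},\qquad\hat\mu_0(F_G)\le\tfrac1{100}.$$
So some run satisfies them, except with probability $e^{-b}/4$.

Now condition on the coins of one run and on the $O(d)$ pool points that it draws. Messages of at most $Cd$ bits give at most $2^{Cd+1}$ sets $G$, and the other pool points are independent of these sets. By Hoeffding's inequality and a union bound, all such sets in all runs satisfy $\mu_0(F_G)\le\hat\mu_0(F_G)+1/100$, except with probability $e^{-b}/4$.

On these events, take a successful run and the hypothesis that is $0$ exactly on $G$. By (5), its mistakes have weight at most $|\omega|/50+\gamma/100\le|\omega|/8$. Alice sends the index of this run and its message. If no run supplies a vote with a message of at most $Cd$ bits, she reports failure.

Allow $2T$ attempts in total. The probability that at least $T$ of them fail is at most $4^Te^{-bT}\le\beta/2$. Since $T(d+b)=O(\Lambda)$, the sample size and the message length are as claimed. ∎

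### Sample complexity

In both theorems, $\alpha,\beta\in(0,1/2]$ and $\epsilon\in(0,1]$. Privacy was established in Lemma 4.2.

**Theorem 4.9 (Realizable case).** In the realizable setting, Algorithm 1 is an $(\alpha,\beta,\epsilon)$-PPM learner for halfspaces in $\mathbb R^d$ with sample size
$$n=O\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\epsilon\alpha}\right).$$

*Proof.* Let $h^*$ have error zero, and take $n_1=O(\Lambda/(\epsilon\gamma))$ sufficiently large. Each of the following events has probability at least $1-\beta/4$.

1. Some $g^*\in\mathcal G$ has $\mathcal D(\mathsf{gap}(g^*,h^*))\le14\gamma$, by Lemma 4.1.
2. The inequalities of Lemma 2.1(b) hold for all sets $\mathsf{gap}(g,h)$ with $g\in\mathcal G$ and $h\in\mathcal C$. For fixed $g$ these sets have VC dimension at most $d+1$. We take a union bound over $\mathcal G$, which is independent of the last $n_1$ examples.
3. $q(\hat g)\le\min_{g\in\mathcal G}q(g)+\gamma$, by Lemma 2.3.
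4. $\mathsf{err}(h)\le2\widehat{\mathsf{err}}(h)+\gamma$ for all $h\in\mathcal C$, by Lemma 2.1(b).

Let $\hat h$ attain the minimum that defines $q(\hat g)$. The first three events give
$$q(\hat g)\le\widehat{\mathsf{err}}(h^*)+59\gamma,\qquad\mathsf{err}(\hat g)\le\mathsf{err}(\hat h)+2\widehat{\mathcal D}(\mathsf{gap}(\hat g,\hat h))+\gamma.\tag{6}$$
Since $\widehat{\mathsf{err}}(h^*)=0$, the fourth gives $\mathsf{err}(\hat g)\le2q(\hat g)+2\gamma\le120\gamma\le\alpha$. ∎

**Theorem 4.10 (Agnostic case).** Algorithm 1 is an $(\alpha,\beta,\epsilon)$-PPM learner for halfspaces in $\mathbb R^d$ with sample size
$$n=O\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\epsilon\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right).$$

*Proof.* Choose $h^*$ with error within $\gamma$ of the infimum. The proof of (6) did not use realizability. Replace the fourth event by the event that $|\mathsf{err}(h)-\widehat{\mathsf{err}}(h)|\le\gamma$ for all $h\in\mathcal C$. By Lemma 2.1(a), it has probability at least $1-\beta/4$. Then
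$$\mathsf{err}(\hat g)\le q(\hat g)+2\gamma\le\widehat{\mathsf{err}}(h^*)+61\gamma\le\inf_{h\in\mathcal C}\mathsf{err}(h)+63\gamma,$$
and $63\gamma\le\alpha$. ∎

## 5 Lower Bounds

We use a packing argument in which the private points are hidden in the support of the public distribution.

**Theorem 5.1.** Let $d\ge2$, $\alpha,\beta\le1/100$, $\epsilon\le1$ and $\delta\le\epsilon/100$. Every $(\alpha,\beta,\epsilon,\delta)$-PPM learner for halfspaces, even in the realizable setting, has
$$n\ge\frac1{16\epsilon\alpha}\max\left\{\lfloor d/2\rfloor\ln\frac1{8\alpha+4\delta/\epsilon},\ \ \ln\frac1{2\beta+2\delta/\epsilon}\right\}.$$
Consequently, Theorems 4.9 and 4.10 are optimal up to absolute constants whenever $\delta\le\epsilon\min(\alpha,\beta)$.

*Proof.* Let $\phi(t)=(t,t^2,\dots,t^d)$ and $1\le k\le d/2$. Choose $t_1,\dots,t_k$ independently and uniformly from $[0,1]$. With probability $1-4\alpha$, an example is $(\phi(t),0)$ for a uniform $t\in[0,1]$. Otherwise it is $(\phi(t_j),1)$ for a uniform $j\in[k]$. This distribution is realizable, since $\prod_j(t-t_j)^2\le0$ is an affine inequality in $\phi(t)$.

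Modify the learner $\mathcal A$ to output the constant $0$ whenever its hypothesis assigns $1$ to $\phi(t)$ for more than a $2\alpha$ fraction of $t\in[0,1]$. This preserves privacy and does not affect outputs of error at most $\alpha$.

Fix $j$, and let $O$ be the event that the output assigns $1$ to $\phi(t_j)$. Obtain $S'$ from the sample $S$ by replacing $t_j$ with an independent copy. Then $S'$ is independent of $t_j$, so $\Pr[\mathcal A(S')\in O]\le2\alpha$. The two samples differ only in private entries. By Markov's inequality, they differ in at most $\ell=16\alpha n/k$ entries with probability at least $3/4$.

A hypothesis of error at most $\alpha$ labels at least three quarters of the points $\phi(t_j)$ correctly. So for some $j$ we have $\Pr[\mathcal A(S)\in O]\ge1/2$, and (1) gives
$$1/4\le e^{\epsilon\ell}(2\alpha+\delta/\epsilon).$$
Taking $k=\lfloor d/2\rfloor$ proves the first bound.

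For $k=1$ we have $\Pr[\mathcal A(S)\notin O]\le\beta$. Applying (1) in the other direction gives
$$1/2\le1-2\alpha-1/4\le e^{\epsilon\ell}(\beta+\delta/\epsilon),$$
which proves the second bound.

Finally, the status bit is a function of the label. Hence the non-private agnostic lower bound $\Omega((d+\log(1/\beta))/\alpha^2)$ [SB14, Theorem 6.8] also applies. ∎

## 6 Proper Learning and Intersections of Halfspaces

The *zero region* of a hypothesis is the set that it labels $0$. For a proper learner, this region is a single open halfspace. We now determine how many halfspaces it must be allowed to intersect.

**Theorem 6.1.** The bounds of Theorems 4.9 and 4.10, with $\log(d/\alpha)$ in place of $\log(1/\alpha)$, are attained by a learner whose zero region is an intersection of at most $d$ closed halfspaces.

*Proof.* It suffices to prove Lemma 4.1 for such hypotheses, with $\Lambda=d\log(d/\gamma)+\log(1/\beta)$. Write the complement of $h^*$ as $\{x:\langle w,x\rangle>w_0\}$, and let $P$ be the set of public sample points in it. If $P$ is empty, take the empty zero region, which is a degenerate halfspace. Otherwise let $x_0\in P$ minimize $\langle w,\cdot\rangle$.

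Start with the vectors $x-x_0$ for $x\in P$. For each coordinate $j=d,\dots,1$ and each sign, consider the current vectors whose $j$th coordinate has that sign. Scale them so that this coordinate has absolute value one. Record one with least inner product with $w$, and subtract it from each of them.

Inner products with $w$ stay nonnegative, and all vectors eventually become zero. Thus every $x-x_0$ is a nonnegative combination of the at most $2d$ recorded vectors. These vectors can be reconstructed from $x_0$ and the ordered list of points from which they descend.

Record also the vectors $\pm e_j$, with the sign of $w_j$ and either sign if $w_j=0$. Let $K$ be the cone of vectors whose inner product with every recorded vector is nonnegative. It contains $w$, contains no line, and is defined by at most $3d$ inequalities.

Choose a nonzero vector in each nonzero face of $K$ by a fixed rule. Subtract from $w$ the largest multiple of the vector chosen for $K$ that leaves the remainder in $K$. The remainder lies in a face of smaller dimension, specified by one inequality. Repeating within that face writes $w$ as a nonnegative combination of vectors $u_1,\dots,u_l\in K$ with $l\le d$. The set
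$$G=\{x:\ \langle u_i,x-x_0\rangle\ge0\text{ for all }i\}$$
therefore contains $P$ and is disjoint from $h^*$.

The set $G$ is determined by at most $2d+1$ sample positions and $O(d\log(2d))$ further bits. Let $\mathcal G$ contain the hypotheses given by all $(2dn_0)^{O(d)}$ such descriptions. For the hypothesis just constructed, $\mathsf{gap}(g,h^*)$ contains no sample point.

For a fixed description, condition on the points that it uses. The probability that its gap has mass above $\gamma$ and misses the sample is at most $(1-\gamma)^{n_0-2d-1}$. A union bound completes the proof, with $n_0=O(\Lambda/\gamma)$ and $\log|\mathcal G|=O(\Lambda)$. ∎

For the converse, we use the *interior point problem*: given $N$ elements of an ordered set $X$, output an element between their minimum and maximum. By [BNSV15, Theorem 3.2], a $(1/5,\,1/(50N^2))$-DP algorithm that succeeds with probability $3/4$ on every input has $N=\Omega(\log^*|X|)$.

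**Theorem 6.2.** There is an absolute constant $c>0$ with the following property. Let $1\le k<d$, $\alpha<1/(2k+3)$, $\beta\le1/5$, $\epsilon\le1$, $n\ge1$ and $\delta\le c/(n+k)^2$. No $(\alpha,\beta,\epsilon,\delta)$-PPM learner with sample size $n$, even in the realizable setting, always outputs a zero region that is an intersection of at most $k$ open or closed halfspaces. In particular, for $d\ge2$ and $\alpha<1/5$ there is no proper learner.

*Proof.* Suppose such a learner exists. We use it to solve the interior point problem on an arbitrarily long interval of integers.

Put $r=k+1$ and $B=r^3$. For $i\in[r]$ and integers $s\le s'$, let $x_i(s,s')$ be the vector
$$-e_i+\frac1r\sum_{j<i}B^{(i-j)s}e_j+\frac1r\sum_{i<j\le r}B^{(i-j)s'}e_j,$$
scaled to have $\ell_1$ norm one. If $s\le\tau\le s'$ and $w_j=B^{j\tau}$, then $\langle w,x_i(s,s')\rangle<0$.

Let $N=100(n+r)$. Sort an input of $4N$ integers into quarters $Q_1,\dots,Q_4$. To generate an example, draw $s\in Q_2$ and $s'\in Q_3$ uniformly. Then choose uniformly among $2r+1$ options: one of the points $0,e_1,\dots,e_r$ with label $0$, or one of the $r$ points $x_i(s,s')$ with label $1$.

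This distribution is realized by $\{x:\langle w,x\rangle\le-\kappa\}$, with $\tau=\max Q_2$ and a small $\kappa>0$. Run the learner on $n$ independent examples.

*Accuracy.* Suppose the output has error below $1/(2r+1)$. Its zero region then contains $0,e_1,\dots,e_r$, and for each $i$ it excludes some $x_i(s,s')$ in the support. Since $k<r$, one of its halfspaces excludes two points $x_i(s_1,s_1')$ and $x_j(s_2,s_2')$ with $i<j$.

Write this halfspace as $\{f\ge0\}$ or $\{f>0\}$ with $f$ affine, and put $v_l=f(e_l)\ge0$. At both excluded points,
$$f(x)=f(0)\Big(1-\sum_lx_l\Big)+\sum_lv_lx_l\ge\sum_lv_lx_l.$$
For a closed halfspace this gives $\sum_lv_lx_l<0$. For an open one it gives $\sum_lv_lx_l\le0$, and all the $v_l$ are positive. In either case $v_i,v_j>0$, and
$$rv_i\ge B^{(i-j)s_1'}v_j,\qquad rv_j\ge B^{(j-i)s_2}v_i.$$
Hence $\log_B(v_j/v_i)/(j-i)$ lies in $[s_2-\frac13,\,s_1'+\frac13]$, and its nearest integer lies in $[s_2,s_1']$.

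Form these nearest integers for all output halfspaces and all pairs $i<j$ with $v_i,v_j>0$. There are at most $r^3$ candidates. Define the *depth* of a candidate as the smaller of the numbers of inputs weakly below it and weakly above it. Some candidate has depth at least $N$.

The exponential mechanism, with privacy parameter $1/10$ and score equal to minus the depth, selects a candidate of positive depth except with probability $r^3e^{-N/20}<1/20$. We therefore find an interior point with probability at least $3/4$.

*Privacy.* Changing one input changes at most one element in each of the multisets $Q_2$ and $Q_3$. Let $K$ count the sampled pairs $(s,s')$ that use a changed element. It is dominated by $\mathrm{Bin}(n,2/N)$.

Let $p$ and $p'$ be the probabilities of an event about the learner's output under the two inputs. Let $p_0$ be their common value conditioned on $K=0$. Redrawing the $K$ affected pairs from the unchanged elements alters only private examples. By (1) with $\epsilon=1$,
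$$p\le\mathbb E[e^K](p_0+\delta)\le e^{0.04}(p_0+\delta),\qquad p'\ge\Pr[K=0]\,p_0\ge0.98\,p_0.$$
So the learner's output is $(1/10,2\delta)$-DP in the input integers, and the whole algorithm is $(1/5,2\delta)$-DP. For small $c$ and a sufficiently long interval, this contradicts the interior point lower bound. ∎
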